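# Sharp generalization bounds and memorization for the unrolled primal-dual algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Unrolling many iterations of a convergent algorithm is commonly regarded as a way to solve the bilevel learning problem for the underlying variational model, and hence to obtain an interpretable network. We show that the two learning problems have different statistical complexity. For the Chambolle-Pock algorithm applied to $\ell_1$-analysis dequantization, with a learned $n\times n$ operator and $L$ iterations, the worst-case number of samples needed for generalization is of exact order $n^2\log L$, from polynomial up to doubly exponential depth. For the bilevel problem it is of exact order $n^3$. The upper bound for unrolling holds for general convex objectives. The lower bound rests on a memorization theorem: the $L$-th iterate can reproduce arbitrary labels on order $n^2\log L$ inputs, although the solutions of the variational problems at these inputs do not depend on the labels at all. A sufficiently deep network with a single matrix can thus memorize exponentially many samples.**

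***Index Terms*—unrolling, bilevel optimization, primal-dual algorithm, sample complexity, interpretability, speech dequantization**

## I. Introduction

Many reconstruction methods estimate a signal from an observation $x\in\mathbb R^n$ by solving

$$\min_{y\in\mathbb R^n} F(Ky)+G(y-x). \tag{1}$$

Here $F$ and $G$ are fixed proper, convex and lower semi-continuous functions that attain their minima at the origin, and $K\in\mathbb R^{k\times n}$ is to be learned. Let $S(K,x)$ be the solution set of (1), and let $S^\circ(K,x)$ be the element chosen by a fixed tie-breaking rule. Given training pairs $(x_\nu,y_\nu)$ and a loss $\ell$, the bilevel learning problem is

$$\inf_K\ \frac1m\sum_{\nu=1}^m \ell\big(y_\nu,S^\circ(K,x_\nu)\big). \tag{2}$$

### A. Algorithm unrolling

Unrolling [1] replaces the exact solution by the $L$-th iterate $A^L(K,x)=y^L$ of an algorithm for (1). This leads to

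$$\min_{\|K\|\le1}\ \frac1m\sum_{\nu=1}^m \ell\big(y_\nu,A^L(K,x_\nu)\big). \tag{3}$$

We use the method of Chambolle and Pock [2], stated in Algorithm 1, with fixed step sizes satisfying $\sigma\tau<1$. Unmarked norms are Euclidean or spectral. For every $K$ admitted in (3), the iterates converge to a primal-dual solution whenever one exists [2, Thm. 1].

> **Algorithm 1** Primal-dual algorithm [2]
>
> Set $y^0=\overline y^0=x$ and $\psi^0=0$. For $l=0,\dots,L-1$ compute
>
> $\psi^{l+1}=\operatorname{prox}_{\sigma F^*}(\psi^l+\sigma K\overline y^l)$
>
> $y^{l+1}=x+\operatorname{prox}_{\tau G}(y^l-x-\tau K^\top\psi^{l+1})$
>
> $\overline y^{l+1}=2y^{l+1}-y^l$

Write $\mathcal H_L=\{A^L(K,\cdot):\|K\|\le1\}$ and $\mathcal H_{\rm bil}=\{S^\circ(K,\cdot)\}$. Throughout, the loss is

$$\ell(y,\hat y)=\min\{4,\|y-\hat y\|^2/n\}.$$

The truncation is inactive in our application. For a reconstruction map $h$, let $\mathcal E(h)=\mathbb E\,\ell(y,h(x))$, and let $\mathcal E_m(h)$ be the average loss on $m$ independent samples. The *generalization gap* of a class $\mathcal H$ is

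$$\Gamma(\mathcal H,m)=\sup\ \mathbb E\sup_{h\in\mathcal H}|\mathcal E(h)-\mathcal E_m(h)|.$$

The outer supremum runs over the admissible data distributions, which are specified in each section.

### B. Previous work and contribution

Brauer and Lorenz [3] computed the limit of the gradients of (3) for $L\to\infty$ under a decay assumption. In experiments on speech dequantization [4], [5], they observed that trained networks overfit to their number of iterations, and they advocated large $L$ in order to retain interpretability. Their analysis, like other results on derivatives of iterates [6], [7], fixes the parameter before taking the limit. During training, however, $K$ depends on $L$. Convergence of the training problems is known when the iterates converge uniformly in the parameter [8]. Overfitting to the iteration count was proved in [9] for affine, overparametrized inner problems.

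On the statistical side, a generalization bound that is logarithmic in $L$ is known for unrolled ISTA with an orthogonal dictionary [10], and [11] treats more general thresholding networks. For an unrolled splitting method with a learned analysis operator, the bound in [12] grows like $\sqrt L$. Bounds that do not grow with depth hold for strongly convex quadratic objectives [13] or under norm conditions on the weights [14]. Lower bounds are known for general deep and recurrent networks [15], [16], and repeated composition of one fixed-size network is very expressive [17]. Those networks are not required to be nonexpansive or to solve a convex problem. We are not aware of a lower bound that grows with depth for a convergent unrolled algorithm.

In this work, we determine the order of the generalization gap for both (2) and (3). Section II proves an upper bound of order $\sqrt{kn\log L/m}$ for general $F$ and $G$, following the covering strategy of [10]. Section III contains the main results, for the dequantization model used in [3]:

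$$\Gamma(\mathcal H_L,m)\asymp\min\Big\{1,\sqrt{\tfrac{n^2\log L}{m}}\Big\},\qquad \Gamma(\mathcal H_{\rm bil},m)\asymp\min\Big\{1,\sqrt{\tfrac{n^3}{m}}\Big\}.$$

The first relation holds for $n^{17}\le L\le\exp(2^{n/30})$. Thus the capacity of the unrolled networks passes that of the variational model and becomes exponentially larger, although each of the underlying iterations converges. Already at polynomial depth, this capacity is attained by matrices whose variational problems have identical solutions on the data.

The construction stores labels in the frequencies of slowly damped oscillations. It draws on two known facts: sine functions shatter geometric sequences [18], and splitting methods can spiral on polyhedral problems [19]. For the bilevel class we adapt sign-pattern counting [20], applied to linear programs in [21], and bit extraction as in [15].

## II. Theoretical analysis

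In this section, a distribution is admissible if $\|x\|\le R\sqrt n$ almost surely, where $R\ge1$. The letters $c$ and $C$ denote positive constants that depend only on $\sigma,\tau$ and may change from line to line.

Define $T_K(y,\psi)=(y^+,\psi^+)$ by

$$y^+=x+\operatorname{prox}_{\tau G}(y-x-\tau K^\top\psi),\qquad \psi^+=\operatorname{prox}_{\sigma F^*}\big(\psi+\sigma K(2y^+-y)\big).$$

Both proximal maps fix the origin. With $z^0=(x,0)$ and $z^l=T_K^lz^0$, we therefore have $z^{l+1}=(y^l,\psi^{l+1})$. In particular, $A^L(K,x)$ is the primal part of $z^{L+1}$.

**Lemma 1.** *Let $\|K\|\le1$ and $L\ge1$. Any points $\tilde z^0,\dots,\tilde z^{L+1}$ satisfy*

$$\|z^{L+1}-\tilde z^{L+1}\|\le C\Big(\|z^0-\tilde z^0\|+\sum_{l=0}^{L}\|T_K\tilde z^l-\tilde z^{l+1}\|\Big). \tag{4}$$

*Moreover, if $\|K'\|\le1$, then*

$$\|A^L(K,x)-A^L(K',x)\|\le CL^2\|x\|\,\|K-K'\|. \tag{5}$$

*Proof.* We use the proximal point form of the algorithm [22]. Put

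$$P=\begin{pmatrix}I/\tau&-K^\top\\-K&I/\sigma\end{pmatrix},\qquad \mathcal A(y,\psi)=\begin{pmatrix}\partial G(y-x)+K^\top\psi\\ \partial F^*(\psi)-Ky\end{pmatrix}.$$

The optimality conditions of the two proximal steps read

$$P(z-T_Kz)\in\mathcal A(T_Kz). \tag{6}$$

The form $\|z\|_P^2=\langle z,Pz\rangle$ lies between $1-\sqrt{\sigma\tau}$ and $1+\sqrt{\sigma\tau}$ times $\|y\|^2/\tau+\|\psi\|^2/\sigma$. Since $\mathcal A$ is monotone, (6) shows that $T_K$ is firmly nonexpansive in $\|\cdot\|_P$. The triangle inequality gives (4).

For (5), take $\tilde z^l=T_{K'}^lz^0$. The first step has length at most $\sigma\|x\|$, so nonexpansiveness gives $\|\tilde z^l\|\le C(l+1)\|x\|$. As proximal maps are nonexpansive,

$$\|T_K\tilde z^l-\tilde z^{l+1}\|\le C\|K-K'\|\big(\|\tilde z^l\|+\|\tilde z^{l+1}\|\big).$$

Inserting this into (4) proves (5). □

We need two standard facts [23, Thms. 2.6.7 and 2.14.1] about classes of functions with values in $[0,4]$. If the class has covering numbers $\mathcal N(r)$ in the supremum norm, then the expected maximal deviation of empirical from true means is at most

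$$\frac C{\sqrt m}\int_0^4\sqrt{1+\log\mathcal N(r)}\,dr. \tag{7}$$

If the class has pseudo-dimension at most $W\ge1$, then this deviation is at most $C\sqrt{W/m}$.

**Theorem 2.** *For all $L,m\ge1$,*

$$\Gamma(\mathcal H_L,m)\le C\sqrt{\frac{kn\log(2RL)}{m}}. \tag{8}$$

*If $G$ is $\mu$-strongly convex with $0<\mu\le1$ and $F$ is $R\sqrt n$-Lipschitz, then $L$ can be replaced by $\min\{L,m/\mu\}$ on the right-hand side.*

*Proof.* The loss is $4/\sqrt n$-Lipschitz in $\hat y$. By (5), it is $CRL^2$-Lipschitz in $K$. The spectral unit ball has a $\delta$-net with at most $(1+2/\delta)^{kn}$ elements. Hence $\mathcal N(r)\le(1+CRL^2/r)^{kn}$, and (7) yields (8).

Under the additional assumptions, $\mathcal A$ has a zero $z^*=(y^*,\psi^*)$ with $\mu\|y^*-x\|\le\|\psi^*\|\le R\sqrt n$. By firm nonexpansiveness, the numbers $\|z^l-z^{l+1}\|_P^2$ are nonincreasing and sum to at most $\|z^0-z^*\|_P^2$. Strong convexity and (6) then give

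$$\mu\|y^L-y^*\|^2\le\langle P(z^L-z^{L+1}),z^{L+1}-z^*\rangle\le\frac{CR^2n}{\mu^2\sqrt L}.$$

For $L\ge L_0=\lceil(R^2m/\mu^3)^2\rceil$, the losses at depths $L$ and $L_0$ thus differ by at most $C/\sqrt m$, uniformly in $K$ and the data. It remains to apply (8) at depth $L_0$. □

## III. Speech dequantization

We now take $k=n$ and consider the model of [3]–[5],

$$\min_{y\in\mathbb R^n}\|Ky\|_1\quad\text{s.t. }\|y-x\|_\infty\le\eta/2. \tag{9}$$

The entries of $x$ are midpoints of quantization intervals of length $\eta$, at a fixed bitrate $\beta\ge2$. Rescaling the signals changes $\sigma$ and $\tau$ but not their product, so we assume $\eta=2$. The inputs then lie in

$$\mathcal X=\{\pm1,\pm3,\dots,\pm(2^\beta-1)\}^n,$$

and both proximal maps clip each coordinate to $[-1,1]$. We call the feasible set of (9) the *cell* of $x$. A distribution is admissible if $x\in\mathcal X$ and $y$ lies in the cell of $x$. We let $S^\circ(K,x)$ be the lexicographically smallest solution.

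In [3], the step sizes are proportional to $1/\|K\|$. For (9), this is equivalent to fixed step sizes and $\|K\|=1$. All matrices in our lower bounds have norm one, so the results cover this convention as well. From now on, constants may also depend on $\beta$, and $n$ is assumed to exceed a sufficiently large constant.

### A. Memorization in the iterates

Let $\mathbf 1_J$ denote the indicator vector of a set $J$ of coordinates.

**Theorem 3.** *There are a set $J$ with $|J|\ge cn$, distinct inputs $x_1,\dots,x_M\in\mathcal X$ with $M\ge cn^22^{n/30}$, and points $\hat y_\nu$ such that $\hat y_\nu\pm\frac12\mathbf 1_J$ lie in the cell of $x_\nu$, with the following property. Let $0<\gamma\le1$, $L\ge(n/\gamma)^{16}$ and*

$$N\le\min\Big\{M,\ \frac{c\,n^2\log L}{\log(2/\gamma)}\Big\}.$$

*For arbitrary labels $t_1,\dots,t_N\in[-\frac12,\frac12]$, there is a matrix $K$ with $\|K\|=1$ such that, for all $\nu\le N$:*

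*(a) $\|A^L(K,x_\nu)-\hat y_\nu-t_\nu\mathbf 1_J\|_\infty\le\gamma$.*

*(b) The set $S(K,x_\nu)$ does not depend on the labels, and $A^l(K,x_\nu)\to\hat y_\nu$ as $l\to\infty$.*

The idea is as follows. The input switches rows of $K$ off by saturating their dual variables. The remaining rows leave one slow oscillation. Its frequency depends on one selected parameter of $K$, with a sensitivity that the input also selects. The phase after $L$ iterations then reveals one digit of this parameter.

*Proof.* **Step 1: Blocks of coordinates.** Put

$$d=\lfloor n/30\rfloor,\qquad q'=\lfloor n/2\rfloor,\qquad q=4\big\lfloor\min\{1,\tau/\sigma\}\,q'/4\big\rfloor,\qquad a=\sqrt q/2.$$

Choose disjoint blocks of primal coordinates: one block $J$ of size $q$, and $7d$ pairs. Let the columns of $U$ be their normalized indicator vectors. Define $V$ in the same way from one block of $q'$ dual coordinates and $10d$ single dual coordinates. We take $K=V\widetilde KU^\top$, so that $\|K\|=\|\widetilde K\|$.

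Clipping preserves the ranges of $U$ and $V$. Hence $y^l-x\in\operatorname{ran}U$ and $\psi^l\in\operatorname{ran}V$ for all $l$. The reduced variables $(U^\top y^l,V^\top\psi^l)$ follow Algorithm 1 with matrix $\widetilde K$ and input $U^\top x$, where the interval for a block of size $s$ now has half-width $\sqrt s$. We work with this reduced iteration, to which Lemma 1 applies.

Call the reduced primal coordinates $o$ for the block $J$, and $w_1,\dots,w_d$, $v_1,\dots,v_d$, $p_1,\dots,p_{5d}$ for the pairs. Write $\xi=(o,w,v)$.

**Step 2: The matrix.** Set

$$\rho=\gamma/n^2,\qquad \varepsilon=\rho/\sqrt L,\qquad Q=27/\gamma,$$

and abbreviate $w_0=\rho o$. For a matrix $\Theta\in[0,1]^{d\times d}$ to be chosen later, consider the following $5d$ linear forms in $\xi$:

$$\frac{w_r-w_{r-1}}n,\qquad \frac{w_r-Q^{-2^{r-1}}w_{r-1}}n\qquad(1\le r\le d), \tag{10}$$

$$\frac{v_j}n,\qquad\frac{v_j-w_d}n\qquad(1\le j\le d), \tag{11}$$

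$$\varepsilon\Big(w_0+\sum_{j=1}^d\Theta_{ij}v_j\Big)\qquad(1\le i\le d). \tag{12}$$

We call the forms (10) and (11) *links*. Enumerate all forms as $b_1,\dots,b_{5d}$, and let $B$ be the matrix with these rows.

The first row of $\widetilde K$, which belongs to the dual block of size $q'$, is $\varepsilon o$. The remaining rows are the *twins*

$$b_g(\xi)+p_g/\sqrt2,\qquad b_g(\xi)-p_g/\sqrt2\qquad(1\le g\le5d).$$

Then

$$\|\widetilde K(\xi,p)\|^2=\varepsilon^2o^2+2\|B\xi\|^2+\|p\|^2.$$

Since $\|B\|^2\le8d/n^2+d(d+1)\varepsilon^2\le1/4$, we obtain $\|K\|=1$.

**Step 3: The inputs.** On $J$, every input has the same $3q/4$ entries equal to $1$ and the others equal to $-1$. Thus $o$ starts at $a$ and is confined to $[-a,3a]$. The pairs for $w$ and $v$ receive the entries $(1,-1)$, so these variables start at $0$ and are confined to $[-\sqrt2,\sqrt2]$. Unused coordinates receive the entry $1$.

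We switch the form $b_g$ *on* by giving the pair for $p_g$ the entries $(1,-1)$. We switch it *off* by giving it $(3,3)$. In the second case, $p_g$ starts at $3\sqrt2$ and is confined to $[2\sqrt2,4\sqrt2]$.

There is one input for each address $(i,j,e)$ with $1\le i,j\le d$ and $0\le e<2^d$. Write $e=\sum_re_r2^{r-1}$ in binary. Exactly the following forms are on:

- for each $r$, the first form in (10) if $e_r=0$, and the second if $e_r=1$;
- the form $(v_j-w_d)/n$, and the forms $v_{j'}/n$ for $j'\ne j$;
- the $i$-th form in (12).

This gives $M=d^22^d$ distinct inputs, which we list by increasing $e$. They do not depend on $\gamma$, $L$ or $\Theta$. In Steps 4–6 we fix one of them.

The $2d$ links that are on determine $w$ and $v$ from $o$. Their common kernel is spanned by a vector $u$ with

$$o=1,\qquad 0<w_r\le\rho,\qquad v_j=w_d=\rho Q^{-e},\qquad v_{j'}=0\quad(j'\ne j).$$

This vector does not depend on $\Theta$. With $u_0=(1,0,\dots,0)$, it satisfies

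$$\|u-u_0\|\le\rho\sqrt n,\qquad\|Bu\|\le\rho. \tag{13}$$

**Step 4: The limit.** In terms of $(\xi,p)=U^\top y$, the objective is

$$\|Ky\|_1=\sqrt{q'}\,\varepsilon|o|+2\sum_g\max\{|b_g(\xi)|,|p_g|/\sqrt2\}.$$

On the cell, this is at least four times the number of forms that are off. Equality forces $o$ and all links that are on to vanish. It therefore holds exactly when $\xi=0$, $p_g=0$ for the forms that are on, and $p_g=2\sqrt2$ for those that are off.

These conditions are feasible and do not involve $\Theta$. Exactly one point $\hat y\in x+\operatorname{ran}U$ satisfies them, and the iterates must converge to it. On $J$ we have $\hat y=x-\frac12$, so $\hat y\pm\frac12\mathbf 1_J$ lie in the cell. This proves (b).

**Step 5: The slow oscillation.** Call the first row and the twins of all forms that are on *active*. Let $H$ be the submatrix of $\widetilde K$ with the active rows and the columns of $\xi$. Up to the order of the rows,

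$$Hu=\varepsilon\,(1,\alpha,\alpha,0,\dots,0),\qquad\alpha=\rho\,(1+\Theta_{ij}Q^{-e}).$$

Define

$$\omega=\frac{\|Hu\|}{\|u\|}=\frac{\varepsilon\sqrt{1+2\alpha^2}}{\|u\|}\in[\varepsilon/2,2\varepsilon],\qquad f_0=\frac{Hu}\omega. \tag{14}$$

The vector $H^\top f_0-\omega u$ is orthogonal to $u$. Its norm is at most $C\varepsilon\sqrt n$, because $\|f_0\|=\|u\|\le2$ and $f_0$ is supported on three rows of norm at most $\varepsilon\sqrt n$.

We cancel this vector using the links that are on. Their restriction to $(w,v)$ is a matrix $(I-Z)/n$, where $Z$ is strictly lower triangular and has at most one nonzero entry per row, lying in $[0,1]$. The inverse $n(I+Z+Z^2+\cdots)$ has entries in $[0,n]$ and hence norm at most $n^2$.

Consequently, there is a vector $f_1$ with $\|f_1\|\le\varepsilon n^3$, supported on the twins of these links and equal on twins, such that $H^\top(f_0+f_1)-\omega u$ vanishes in the coordinates $(w,v)$. Since the links vanish at $u$, this difference is still orthogonal to $u$. Its $o$-coordinate therefore vanishes too. With $f=f_0+f_1$, we have shown that

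$$H^\top f=\omega u,\qquad Hu=\omega(f-f_1),\qquad\|f_1\|\le\varepsilon n^3,\qquad\|f\|\le3. \tag{15}$$

**Step 6: An approximate orbit.** For the forms that are off, define $p^0=3\sqrt2$, $\zeta^0=0$ and

$$p^{l+1}=\max\{2\sqrt2,\ p^l-\sqrt2\tau\zeta^l\},\qquad \zeta^{l+1}=\min\{1,\ \zeta^l+\sigma(2p^{l+1}-p^l)/\sqrt2\}.$$

By induction, $\zeta^l\ge0$ and $2\sqrt2\le p^l\le3\sqrt2$, so that

$$(2p^{l+1}-p^l)/\sqrt2\ge1. \tag{16}$$

It follows that $\zeta^l=1$ for $l\ge1/\sigma$, and $p^l=2\sqrt2$ for $l\ge\lceil1/\sigma\rceil+\lceil1/\tau\rceil$.

Put $\varphi=\sqrt{\sigma\tau}\,\omega$. We define $\tilde z^l$ as follows. Its $\xi$-part and its active dual part are

$$\xi^l=a\cos(l\varphi)\,u,\qquad\chi^l=a\sqrt{\sigma/\tau}\,\sin(l\varphi)\,f.$$

If $b_g$ is on, set $p_g=0$. If it is off, set $p_g=p^l$ and give its twins the dual values $\zeta^l$ and $-\zeta^l$.

All coordinates of $\tilde z^l$ lie in their intervals. For $\xi^l$, this follows from $|o|\le a$ and $a\rho\le1$. For $\chi^l$, note that $a\sqrt{\sigma/\tau}\le\sqrt{q'}/2$, that the first entry of $f$ is $\varepsilon/\omega\le2$, and that its other entries have modulus at most $\max\{4\rho,\varepsilon n^3\}\le4/n^2$. Thus clipping cannot increase the distance to $\tilde z^{l+1}$.

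We now compare one step of the algorithm from $\tilde z^l$ with $\tilde z^{l+1}$.

*Primal variables.* The update of $p$ is exact, because $f$ is equal on twins and by the definition of $p^l$. In the update of $\xi$, the twins of each form that is off cancel. By (15), the value before clipping is

$$\xi^l-\tau H^\top\chi^l=a\big(\cos(l\varphi)-\varphi\sin(l\varphi)\big)u.$$

Hence the updated value $\xi^+$ satisfies $\|\xi^+-\xi^{l+1}\|\le Ca\varepsilon^2$. The extrapolated point has the form

$$\overline\xi=2\xi^+-\xi^l=a\big(\cos(l\varphi)+r_1\big)u+r_2,\qquad|r_1|\le2\varphi,\quad\|r_2\|\le Ca\varepsilon^2. \tag{17}$$

*Active dual variables.* Their value before clipping is $\chi^l+\sigma H\overline\xi$. By (15), (17) and $\|H\|\le1$,

$$\big\|\sigma H\overline\xi-\sigma a\omega\cos(l\varphi)f\big\|\le Ca\varepsilon^2n^3.$$

Since $\sqrt{\sigma/\tau}\,\varphi=\sigma\omega$, Taylor's formula gives

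$$\big\|\chi^{l+1}-\chi^l-\sigma a\omega\cos(l\varphi)f\big\|\le Ca\varepsilon^2.$$

The error in these variables is thus at most $Ca\varepsilon^2n^3$.

*Other dual variables.* Their values before clipping are

$$\pm\big(\zeta^l+\sigma(2p^{l+1}-p^l)/\sqrt2\big)+\sigma b_g(\overline\xi).$$

By (13) and (17), $\|B\overline\xi\|\le Ca\rho\le1$. The error in these variables is therefore at most $Ca\rho$. By (16), it is exactly zero once $\zeta^l=1$, that is, for all but a constant number of steps.

The initial error is $a\|u-u_0\|\le\rho n$. Since $L\varepsilon^2=\rho^2$ and $a\le\sqrt n$, estimate (4) gives

$$\|z^{L+1}-\tilde z^{L+1}\|\le C\big(\rho n+\rho^2n^{7/2}+\rho\sqrt n\big)\le C\gamma/\sqrt n.$$

Replacing $u$ by $u_0$ in $\xi^{L+1}$ costs at most another $\rho n$. In the original coordinates, for large $n$, we obtain

$$\big\|A^L(K,x)-\hat y-\tfrac12\cos\big((L+1)\varphi\big)\mathbf 1_J\big\|\le\gamma/2. \tag{18}$$

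**Step 7: Storing the labels.** By (14), the phase $(L+1)\varphi$ at the address $(i,j,e)$ depends on $\Theta$ only through $\theta=\Theta_{ij}$. Denote it by $\Phi_e(\theta)$, and put $\Lambda=(L+1)\sqrt{\sigma\tau}\,\varepsilon\rho^2$. On $[0,1]$,

$$\Phi_e'(\theta)=\Lambda Q^{-e}\,\frac{2(1+\theta Q^{-e})}{\|u\|\sqrt{1+2\alpha^2}}\in[\Lambda Q^{-e},\,4\Lambda Q^{-e}]. \tag{19}$$

The assumption on $L$ implies

$$\Lambda\ge\sqrt{\sigma\tau L}\,(\gamma/n)^6\ge\sqrt{\sigma\tau}\,L^{1/8}\ge L^{1/9}\ge Q.$$

Let $D=\min\{2^d,\lfloor\log\Lambda/\log Q\rfloor\}$. If the constant in the theorem is small enough, then $N\le d^2D$. The first $N$ inputs thus have $e<D$. Write their labels as $t_{ije}$, and set any missing labels to zero.

Fix $(i,j)$ and put $\theta_D=0$. For $e=D-1,\dots,0$, use (19) to choose

$$\theta_e\in[\theta_{e+1},\ \theta_{e+1}+2\pi Q^e/\Lambda]\quad\text{with}\quad\cos\Phi_e(\theta_e)=2t_{ije}.$$

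All these intervals lie in $[0,1]$, since their total length is at most $2\pi Q^D/((Q-1)\Lambda)\le1$. Set $\Theta_{ij}=\theta_0$. Then

$$|\Phi_e(\theta_0)-\Phi_e(\theta_e)|\le4\Lambda Q^{-e}\sum_{e'<e}\frac{2\pi Q^{e'}}\Lambda\le\frac{8\pi}{Q-1}\le\gamma.$$

Together with (18), this proves (a). □

For sufficiently large $L$, Theorem 3 applies with $N=M$. The network can then approximate, on the block $J$, any function from the $\lfloor n/30\rfloor$ address bits to $[-\frac12,\frac12]$. By part (b), all of this information disappears from the output when the same algorithm is run to convergence.

### B. Sample complexity

Let $\Delta>0$. We say that $\mathcal H$ *$\Delta$-shatters* distinct inputs $x_1,\dots,x_N$ if there are points $y_\nu^0,y_\nu^1$ in their cells with $\|y_\nu^0-y_\nu^1\|=\Delta\sqrt n$ and, for every $s\in\{0,1\}^N$, a map $h_s\in\mathcal H$ with

$$\|h_s(x_\nu)-y_\nu^{s_\nu}\|\le\Delta\sqrt n/5\qquad(1\le\nu\le N).$$

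The next lemma is a standard consequence of shattering. We include the proof for our vector-valued setting.

**Lemma 4.** *If $\mathcal H$ $\Delta$-shatters $N\ge2$ inputs, then*

$$\Gamma(\mathcal H,m)\ge c\Delta^2\min\{1,\sqrt{N/m}\}.$$

*If $m\le N/2$, then for every learning rule $\hat h$ there is an admissible distribution with*

$$\mathbb E\,\mathcal E(\hat h)\ge\inf_{h\in\mathcal H}\mathcal E(h)+\Delta^2/12.$$

*Proof.* Take the uniform distribution on the pairs $(x_\nu,y_\nu^0)$, and let $m_\nu$ count the occurrences of the $\nu$-th pair in the sample. The loss of $h_s$ on this pair is at most $\Delta^2/25$ if $s_\nu=0$, and at least $16\Delta^2/25$ if $s_\nu=1$. Choose $s_\nu=1$ exactly when $m_\nu<m/N$. Then

$$\mathcal E(h_s)-\mathcal E_m(h_s)\ge\frac{3\Delta^2}{10\,m}\sum_\nu|m_\nu-m/N|.$$

Each $m_\nu$ has variance $v\ge m/(2N)$ and fourth central moment at most $3v^2+v$. Hölder's inequality gives

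$$\mathbb E|m_\nu-m/N|\ge\frac{v^{3/2}}{\sqrt{3v^2+v}}\ge\tfrac12\min\{v,\sqrt v\},$$

which proves the first claim.

For the second, draw $s$ uniformly and use the uniform distribution on the pairs $(x_\nu,y_\nu^{s_\nu})$. At least half of the inputs are absent from the sample. On each of them, any prediction has expected loss at least $\Delta^2/4$. The risk of $\hat h$, averaged over $s$ and the sample, is thus at least $\Delta^2/8$, whereas $\mathcal E(h_s)\le\Delta^2/25$. □

**Lemma 5.** *We have $\Gamma(\mathcal H_{\rm bil},m)\le C\sqrt{n^3/m}$. Moreover, $\mathcal H_{\rm bil}$ $\Delta$-shatters $\lfloor n/30\rfloor^3$ inputs for some $\Delta\ge\sqrt2$.*

*Proof.* **Upper bound.** Fix a data pair $(x,y)$ and a threshold $t$. The hyperplanes $(Kv)_i=0$ cut the cell into polytopes on which the objective is linear, and $S^\circ(K,x)$ is a vertex of one of them. It therefore solves $n$ independent equations among the $3n$ equations $v_j=x_j\pm1$ and $(Kv)_i=0$. By Cramer's rule, there are at most $2^{3n}$ such candidates $v$, each a rational function of $K$ of degree at most $n$.

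Whether $\ell(y,S^\circ(K,x))>t$ is determined by the signs of the corresponding determinants and of the numerators of

$$v_j-x_j\pm1,\quad(Kv)_i,\quad\|y-v\|^2/n-t,\quad v_j-v'_j,\quad\langle s,Kv\rangle-\langle s',Kv'\rangle.$$

Here $v,v'$ range over the candidates and $s,s'$ over $\{\pm1\}^n$. These are at most $2^{Cn}$ polynomials of degree at most $Cn$ in the $n^2$ entries of $K$.

By Warren's bound [20, Cor. 2.1], $r\ge p$ polynomials of degree at most $\delta$ in $p$ variables have at most $(8\mathrm e\delta r/p)^p$ sign patterns. If the loss class realizes all threshold patterns on $N$ triples $(x,y,t)$, it follows that $2^N\le(N2^{Cn})^{n^2}$. Hence its pseudo-dimension is at most $Cn^3$, which gives the upper bound.

**Lower bound.** We first show that (9) can evaluate a feedforward network. For $t=1,\dots,n$, let $a_t$ be a linear form in $y_1,\dots,y_{t-1}$, and let $\Pi_t$ be the projection onto $I_t=[x_t-1,x_t+1]$. Define $\hat y_t=\Pi_t(a_t(\hat y))$ recursively. Let the $t$-th row of $K$ be $\lambda^t(y_t-a_t(y))$, with $0<\lambda<1$.

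For feasible $y$, put $\delta_t=|y_t-\Pi_t(a_t(y))|$. Then

$$|y_t-a_t(y)|=\delta_t+\operatorname{dist}(a_t(y),I_t),\qquad|y_t-\hat y_t|\le\delta_t+|a_t(y-\hat y)|.$$

By induction, $|a_t(y-\hat y)|\le\kappa\sum_{r<t}\delta_r$, where $\kappa$ depends only on the forms. Consequently,

$$\|Ky\|_1-\|K\hat y\|_1\ge\Big(1-\frac{\kappa\lambda}{1-\lambda}\Big)\sum_t\lambda^t\delta_t.$$

For small $\lambda$, the point $\hat y$ is the unique solution. This remains true after normalizing $K$.

Now let $d=\lfloor n/30\rfloor$. Given bits $s_{ije}$ for $1\le i,j,e\le d$, set $\Theta_{ij}=2\sum_es_{ije}3^{-e}\in[0,1]$. The following table lists the coordinates in order, their forms, and the input for the address $(i,j,e)$. Primed indices run from $1$ to $d$. We use the linear forms $\zeta_1=\sum_{i'}r_{i'}$ and $\zeta_{e'+1}=3\zeta_{e'}-2b_{e'}$.

| Coordinate | Form | Input entry |
|---|---|---|
| $y_1$ | $0$ | $3$ |
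| $p_{j'}$ | $0$ | $3$ if $j'=j$, otherwise $1$ |
| $r_{i'}$ | $\sum_{j'}\Theta_{i'j'}p_{j'}$ | $1$ if $i'=i$, otherwise $-1$ |
| $b_{e'}$ | $3\zeta_{e'}-y_1$ | $1$ |
| $o_{e'}$ | $b_{e'}$ | $1$ if $e'=e$, otherwise $-1$ |
| all remaining | $\sum_{e'}o_{e'}$ | $1$ |

The recursion gives $y_1=2$ and $\zeta_1=2\Theta_{ij}$. Inductively,

$$\zeta_{e'}=4\sum_{t\ge e'}s_{ijt}\,3^{e'-1-t}.$$

This lies in $[0,\frac23]$ if $s_{ije'}=0$ and in $[\frac43,2]$ otherwise, so $b_{e'}=2s_{ije'}$. The last $n-4d-1$ coordinates therefore equal $2s_{ije}$.

Take the two target points to equal $x$ on the first $4d+1$ coordinates, and $0$ or $2$ on all others. Then $\Delta^2=4(n-4d-1)/n\ge2$. The squared distance from the solution to the correct target is at most $4d+1\le\Delta^2n/25$. □

**Theorem 6.** *Let $n^{17}\le L\le\exp(2^{n/30})$, and let $(\mathcal H,W)$ be either $(\mathcal H_L,\,n^2\log L)$ or $(\mathcal H_{\rm bil},\,n^3)$. Then, for all $m\ge1$,*

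$$c\min\big\{1,\sqrt{W/m}\big\}\le\Gamma(\mathcal H,m)\le C\min\big\{1,\sqrt{W/m}\big\}.$$

*If $m\le cW$, then for every learning rule there is an admissible distribution on which its expected risk exceeds $\inf_{h\in\mathcal H}\mathcal E(h)$ by at least $c$. For larger $L$, both lower bounds for $\mathcal H_L$ hold with $W=n^22^{n/30}$.*

*Proof.* For $\mathcal H_{\rm bil}$, combine Lemmas 4 and 5. For $\mathcal H_L$, the upper bound follows from Theorem 2 with $R=2^\beta$ and from $\ell\le4$.

For the lower bounds, put $\Delta=\sqrt{|J|/n}\ge c$ and $\gamma=\Delta/5$. Then $(n/\gamma)^{16}\le n^{17}\le L$ for large $n$. Theorem 3, with labels $\pm\frac12$, shows that $\mathcal H_L$ $\Delta$-shatters at least $cn^2\min\{\log L,2^{n/30}\}$ inputs. Lemma 4 completes the proof. □

The growth with $\log L$ must stop at some doubly exponential depth, since there are only $2^{\beta n}$ inputs. Our last result compares the training problems directly. Very deep networks can fit noise that the variational model cannot fit, while networks of subexponential depth miss some variational models even if they may use a different matrix.

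**Corollary 7.** *(a) There is an admissible distribution such that, for $Cn^3\le m\le2^{n/60}$, the following holds with probability at least $3/4$. The optimal value of (3) tends to zero as $L\to\infty$, whereas the optimal value of (2) is at least $c$.*

*(b) There is a matrix $K$, for which (9) is uniquely solvable for every $x\in\mathcal X$, such that*

$$\max_{x\in\mathcal X}\|A^L(K',x)-S^\circ(K,x)\|>\sqrt n/4$$

*for all $\|K'\|\le1$ and all $L\le2^{cn}$.*

*Proof.* (a) In the notation of Theorem 3, draw $\nu$ uniformly from $\{1,\dots,M\}$. Set $x=x_\nu$ and $y=\hat y_\nu\pm\frac12\mathbf 1_J$, with an independent fair sign. Every reconstruction map has risk at least $|J|/(4n)\ge c$. By Lemma 5 and Markov's inequality, the value of (2) is at least half of this bound with probability at least $7/8$.

The sampled inputs are distinct with probability at least $1-m^2/(2M)\ge7/8$. In that case, apply Theorem 3 with $\gamma=1/\log L$. For all sufficiently large $L$ we may take $N=M$, so the value of (3) is at most $\gamma^2$.

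(b) The proof of Lemma 5 gives $2^{d^3}$ solution maps, any two of which differ by at least $\sqrt{2n}$ at some input. Suppose that each is approximated uniformly within $\sqrt n/4$ by a network of depth at most $L_0$. Any two of these networks then differ by at least $\sqrt n/2$ at some input. By (5) and the covering bound for the spectral unit ball,

$$2^{d^3}\le L_0\,(CL_0^2)^{n^2}.$$

This is impossible for $L_0\le2^{cn}$ with $c$ small enough. □

## IV. Conclusion

We determined the sample complexity of the unrolled Chambolle-Pock algorithm for dequantization, and that of the associated bilevel problem. Up to constant factors, each entry of the learned matrix carries $\log L$ usable bits at depth $L$ in the range of Theorem 6, and $n$ bits in the variational model. Convergence of the algorithm for each fixed matrix therefore does not make deep unrolling equivalent to bilevel learning, and a large depth alone does not certify interpretability. By Theorem 2, adding a strongly convex fidelity term removes the dependence of the generalization bound on depth.

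Our lower bounds concern worst-case distributions and the whole model class. They do not show that gradient-based training finds the memorizing matrices, and the threshold $n^{17}$, which we did not optimize, is far above the depths used in [3]. Sharp bounds at small depth remain open, as does the question whether averaging the iterates reduces the capacity to a polynomial in $n$ at every depth.

## References

[1] V. Monga, Y. Li, and Y. C. Eldar, "Algorithm unrolling: Interpretable, efficient deep learning for signal and image processing," *IEEE Signal Processing Magazine*, vol. 38, no. 2, pp. 18–44, 2021.

[2] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *Journal of Mathematical Imaging and Vision*, vol. 40, no. 1, pp. 120–145, 2011.

[3] C. Brauer and D. A. Lorenz, "Asymptotic analysis and truncated backpropagation for the unrolled primal-dual algorithm," in *European Signal Processing Conference (EUSIPCO)*, 2023.

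[4] C. Brauer, T. Gerkmann, and D. Lorenz, "Sparse reconstruction of quantized speech signals," in *ICASSP*, 2016, pp. 5940–5944.

[5] C. Brauer, Z. Zhao, D. Lorenz, and T. Fingscheidt, "Learning to dequantize speech signals by primal-dual networks: An approach for acoustic sensor networks," in *ICASSP*, 2019, pp. 7000–7004.

[6] J. Bolte, E. Pauwels, and S. Vaiter, "Automatic differentiation of nonsmooth iterative algorithms," *arXiv:2206.00457*, 2022.

[7] S. Mehmood and P. Ochs, "Fixed-point automatic differentiation of forward–backward splitting algorithms for partly smooth functions," *arXiv:2208.03107*, 2022.

[8] L. Franceschi, P. Frasconi, S. Salzo, R. Grazzi, and M. Pontil, "Bilevel programming for hyperparameter optimization and meta-learning," in *International Conference on Machine Learning*, 2018.

[9] Z. Ramzi, P. Ablin, G. Peyré, and T. Moreau, "Test like you train in implicit deep learning," *arXiv:2305.15042*, 2023.

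[10] A. Behboodi, H. Rauhut, and E. Schnoor, "Compressive sensing and neural networks from a statistical learning perspective," in *Compressed Sensing in Information Processing*. Birkhäuser, 2022.

[11] E. Schnoor, A. Behboodi, and H. Rauhut, "Generalization error bounds for iterative recovery algorithms unfolded as neural networks," *arXiv:2112.04364*, 2021.

[12] V. Kouni and Y. Panagakis, "Generalization analysis of an unfolding network for analysis-based compressed sensing," *arXiv:2303.05582*, 2023.

[13] X. Chen, Y. Zhang, C. Reisinger, and L. Song, "Understanding deep architecture with reasoning layer," in *Advances in Neural Information Processing Systems*, 2020.

[14] A. Shultzman, E. Azar, M. R. D. Rodrigues, and Y. C. Eldar, "Generalization and estimation error bounds for model-based neural networks," *arXiv:2304.09802*, 2023.

[15] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *Journal of Machine Learning Research*, vol. 20, no. 63, pp. 1–17, 2019.

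[16] P. Koiran and E. D. Sontag, "Vapnik-Chervonenkis dimension of recurrent neural networks," *Discrete Applied Mathematics*, vol. 86, pp. 63–79, 1998.

[17] S. Zhang, J. Lu, and H. Zhao, "On enhancing expressive power via compositions of single fixed-size ReLU network," in *International Conference on Machine Learning*, 2023.

[18] V. N. Vapnik, *The Nature of Statistical Learning Theory*. Springer, 1995.

[19] C. Poon and J. Liang, "Geometry of first-order methods and adaptive acceleration," *arXiv:2003.03910*, 2020.

[20] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, pp. 131–148, 1995.

[21] S. Sakaue and T. Oki, "Generalization bound and learning methods for data-driven projections in linear programming," in *Advances in Neural Information Processing Systems*, 2024.

[22] B. He and X. Yuan, "Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective," *SIAM Journal on Imaging Sciences*, vol. 5, no. 1, pp. 119–149, 2012.

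[23] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.
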